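# The Cost of Overlapping Tasks: Lower Bounds for Gaussian-Prior and Linear Rating Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyrating rates language models on several tasks at once by maximum a posteriori (MAP) estimation of a linear formula under a Gaussian prior. On a task and its complement, it converges to the same ratings as separate fits. We study what this guarantee costs when tasks overlap. Let queries have $m$ attributes with $N$ values each, giving $mN$ tasks, and let ratings be bounded. We require expected logistic loss within $\varepsilon$ of the best univariate rating on every task with $n$ expected votes, however many votes the other tasks have. For $\varepsilon\le 1/100$, MAP estimation under any fixed Gaussian prior needs $N^m$ features and

$$n\ \ge\ \frac{\big((1-4\sqrt\varepsilon)N\big)^{m-1}}{45\,m\,V},$$

where $V$ is the largest prior variance of the change in a rating gap between two queries. For two models, rating every combination of attributes separately needs $O(N^{m-1}/\varepsilon)$ votes, so for bounded $V$ the exponent is sharp as $\varepsilon\to0$. For fixed linear formulas with an arbitrary fitting rule, the least number of features is $N^{\Theta(\sqrt{m\log(1/\varepsilon)})}$ when $m,N$ are even and $e^{-cm}\le\varepsilon\le10^{-4}$. With that many features, a number of votes logarithmic in $mN$ suffices.

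## 1 Introduction

Leaderboards for large language models report ratings for many tasks, and most tasks receive only a small share of the human votes. Polyrating (Dekoninck et al., 2025) shares information between them. It writes the rating of a model in a game as a base rating plus a linear combination of features, places Gaussian priors on the coefficients, and fits all games together.

**Optimality** One of Polyrating's design goals is to remain as accurate in the limit as a univariate Bradley–Terry rating fitted to each task. Theorem 2 of Dekoninck et al. proves this for a task and its complement. Their argument for the task does not depend on how much data lies outside it.

**Limitations of the Current Guarantee** The tasks on the Polyrating leaderboard overlap: a query can be Chinese, hard, and about code. The guarantee can then fail. Take two models and four equally likely kinds of query, English or Chinese and code or non-code. The models are tied on both kinds of code query. On non-code queries, the first model wins 70% of its games in English and 30% in Chinese. With infinite data, the additive formula predicts 60% in English and 40% in Chinese, whether or not the query is about code. Its loss on the code task exceeds that of the univariate rating by $-\frac12\log0.96\approx0.02$.

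A feature for Chinese code queries repairs this example, and Dekoninck et al. use such a feature in one experiment. One might hope that a moderate number of well-chosen features, with a well-chosen prior, always suffices.

**This Work** We show that they do not, and we separate the cost of the linear formula from the cost of the Gaussian fit. Table 1 summarizes the results.

| Rating system | Features | Votes per task |
|---|---|---|
| MAP, fixed Gaussian prior, $V=O(1)$ | exactly $N^m$ | between $N^{m-1}e^{-O(\sqrt\varepsilon m)}$ and $O(N^{m-1})$ |
| Fixed linear formula, any fitting rule | $N^{\Theta(\sqrt m)}$ | $O(\log mN)$ |
| Weighted averages of task ratings (known) | not linear | $O(\log mN)$ |

*Table 1: Cost of matching the univariate rating on all $mN$ tasks, for two models, a fixed $\varepsilon\le10^{-4}$, even $N$, and large even $m$.*

**Main Contributions**

- We prove that Gaussian MAP estimation needs every feature and, for bounded prior variance, exponentially many votes on a rare task (§3).
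- We show that exponentially many features are still needed if only tasks with at least a $1/N$ share of the votes count (§3).
- We determine the number of features a fixed linear formula needs, up to a constant in the exponent, and derive a lower bound on the votes needed by tuned priors (§4).

## 2 Rating Systems

This section defines the tasks, the guarantee, and the systems we study.

**Tasks** Fix $m,N\ge2$. Every query lies in a *cell* $x\in X=[N]^m$. The *task* $t=(b,v)$ consists of the cells $X_t=\{x:x_b=v\}$. There are $T=mN$ tasks. For $N=2$ these are $m$ tags and their complements.

**Games and Losses** A game $(x,i,j,y)$ consists of a cell, two of $k\ge2$ models, and the outcome $y\in\{0,\frac12,1\}$ for model $i$. We measure ratings in log-odds and write

$$\sigma(u)=\frac1{1+e^{-u}},\qquad \ell(u,y)=\log(1+e^u)-yu .$$

Under a distribution $P$ of games, a rating function $R:X\to\mathbb R^k$ has task loss

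$$L_t(R)=\mathbb E\big[\ell(R_i(x)-R_j(x),y)\mid x\in X_t\big].$$

The univariate optimum $L_t^*$ is the infimum of $L_t$ over constant $R$. We call $L_t(R)-L_t^*$ the *excess loss*.

We call $P$ an *arena* if its ratings are bounded in two senses: $\mathbb E[y\mid x,i,j]\in[\sigma(-1),\sigma(1)]$, and on each task of positive probability $L_t^*$ is attained in $[0,1]^k$. For two models, the first condition implies the second.

**Optimality** A rating system maps $M$ independent games to a rating function $\hat R$. It is *$(n,\varepsilon)$-optimal* if, for every arena, every $M$, and every task $t$,

$$M\,P(X_t)\ge n\quad\Longrightarrow\quad \mathbb E\,L_t(\hat R)\le L_t^*+\varepsilon .$$

Throughout, $n$ is finite and $n,\varepsilon>0$.

**Linear Formulas** A *linear formula with $D$ features* is a $D$-dimensional space $H\subseteq\mathbb R^X$, chosen before seeing the data, that contains every output $\hat R_i$. Our lower bounds use two models and no draws. They only need the gap $f=R_1-R_2$ to lie in $H$.

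They therefore also cover features such as answer length. If we fix one query and one ordered pair of answers per cell, every feature becomes a function of $x$.

**Gaussian MAP Systems** After a linear change of coordinates, any centered Gaussian prior on the coefficients gives

$$f=c_0+\sum_jc_j\phi_j .$$

Here the $c_j$ are independent standard normal variables, and $c_0$ is either absent or has a flat prior. Let $H$ be the space of these functions, and let $\Omega(f)$ be the least value of $\sum_{j\ge1} c_j^2$ that represents $f$. The MAP estimate is

$$\hat f=\arg\min_{f\in H}\ \sum_{s=1}^M\ell(f(x_s),y_s)+\tfrac12\Omega(f).\tag{1}$$

It exists whenever the data contain a win and a loss. If it does not exist, the system outputs $0$.

The quadratic form $\Omega$ is positive semidefinite and can vanish only on constants. We write $\Omega(f,g)$ for its bilinear form. The *prior variance* is

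$$V=\max_{x,x'}\sum_j\big(\phi_j(x)-\phi_j(x')\big)^2 .$$

Write $\langle\Psi,f\rangle=\sum_x\Psi(x)f(x)$. The Cauchy–Schwarz inequality gives

$$\langle\Psi,f\rangle^2\le\Omega(f)\sum_j\langle\Psi,\phi_j\rangle^2\qquad\text{whenever }\textstyle\sum_x\Psi(x)=0.\tag{2}$$

## 3 The Cost of Gaussian Priors

Our main result applies to every choice of features and prior covariance.

**Theorem 1 (Cost of Gaussian MAP Estimation).** *Let $\varepsilon\le1/100$. If a Gaussian MAP system with a fixed prior is $(n,\varepsilon)$-optimal, then*

*(a) $H=\mathbb R^X$, so the system has $N^m$ features, and*

*(b) $n\ge\big((1-4\sqrt\varepsilon)N\big)^{m-1}/(45mV)$.*

*Conversely, (c) for two models, independent standard normal priors on the values $f(x)$ have $V=2$ and are $(CN^{m-1}/\varepsilon,\varepsilon)$-optimal for an absolute constant $C$.*

**Discussion** A task has $N^{m-1}$ cells. Thus, for bounded $V$ and small $\varepsilon$, sharing information through a Gaussian prior barely improves the exponent obtained by sharing nothing. The bound is exponential even for $N=2$ and $\varepsilon=1/100$.

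The proof only uses arenas in which the true gap is constant on the task under consideration. A single number describes that task exactly, and the difficulty comes from fitting it jointly with the others.

**Proof Idea** Many votes outside a task fix the estimate there. The $n$ votes inside must then undo whatever the prior extrapolates into the task. We show that this forces $\Omega$ to be nearly block diagonal with respect to each attribute. Applying this to all $m$ attributes shows that a function with random signs is not much more expensive than a nearly constant one. For a prior of bounded variance, such a function has cost of order at least $N^m$.

**Common Tasks** Theorem 1 uses tasks whose share of the votes tends to zero. An exponential bound on the number of features also holds for common tasks in a single arena.

**Theorem 2 (Failure on a Common Task).** *Consider a Gaussian MAP system with a fixed prior whose space $H$ contains the constants and has dimension less than $N^{m/6}$. There are a two-model arena and a task $t$ with $P(X_t)\ge1/N$ such that the models are tied in every cell of $t$, but*

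$$\liminf_{M\to\infty}\ \mathbb E L_t(\hat f)-L_t^*>10^{-4}.$$

## 4 The Cost of Linear Formulas

We now keep the linear formula and allow any fitting rule. The exponent drops from $m$ to $\sqrt m$, and no further.

**Theorem 3 (Optimal Number of Features).** *There is an absolute constant $c>0$ with the following property. Let $m,N$ be even and $e^{-cm}\le\varepsilon\le10^{-4}$. The least number of features of a linear formula that admits an $(n,\varepsilon)$-optimal system for some $n$ is*

$$N^{\Theta\left(\sqrt{m\log(1/\varepsilon)}\right)} .$$

*The upper bound holds with $n=O\big((\log T+k\log(1/\varepsilon))/\varepsilon\big)$ and with features that are indicators of intersections of tasks. All implied constants are absolute.*

**Tuned Priors** Dekoninck et al. select prior widths by cross-validation. The next result allows any selection from a finite list of priors. It bounds the total number of votes, and it only uses tasks with at least an $\varepsilon/(3T)$ share of them.

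**Theorem 4 (Cost of Tuned Priors).** *Let $m,N,\varepsilon$ be as in Theorem 3, and fix $M$. Suppose a system outputs the MAP estimate under one of $K$ Gaussian priors, each with prior variance at most $V$. The list may depend on $M$, and the choice from it may depend on the data. Suppose the expected excess loss is at most $\varepsilon$ on all tasks, in every two-model arena with $\min_tP(X_t)\ge\varepsilon/(3T)$. Then, for an absolute constant $c'>0$,*

$$MKV\ge N^{c'\sqrt{m\log(1/\varepsilon)}} .$$

On the same arenas, the system of Theorem 3 needs only $M=O(T\log(T/\varepsilon)/\varepsilon^2)$ votes.

## 5 Related Work

**Multivariate Ratings** The closest result is Theorem 2 of Dekoninck et al. (2025), which corresponds to one binary attribute. Li et al. (2026) share information between tasks under a low-rank assumption. We assume no relation between the ratings of different tasks beyond boundedness.

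**Multi-Group Learning** Our optimality requirement is an instance of multi-group learning (Blum and Lykouris, 2020; Rothblum and Yona, 2021). Tosh and Hsu (2022) solve that problem with decision lists and with the sleeping experts of Freund et al. (1997). They also show that a reduction to multiaccuracy is insufficient. Lemma 4 below is a standard sleeping-experts argument, and we do not claim it as new.

Recent statistical lower bounds apply to all learners (Bergam et al., 2026; Sun et al., 2026). Bounds of that kind cannot be exponential in our setting, by Lemma 4. To our knowledge, Theorem 1 is the first exponential lower bound for multi-group learning with arbitrary Gaussian priors of bounded variance.

Błasiok et al. (2024) derive group guarantees from loss minimization over classes in which corrections on a group are cheap. Our Lemma 1 goes in the opposite direction, deriving such corrections from the guarantee.

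**Approximate Degree and Rank** Klivans and Sherstov (2010) show that uniformly approximating all disjunctions of $m$ bits requires $2^{\Omega(\sqrt m)}$ features. The lower bounds in Theorems 3 and 4 belong to this line of work. They use the pattern matrix method (Sherstov, 2011) and the degree bound of Buhrman et al. (1999). Our contribution there is an arena in which competing with *constant* ratings forces such an approximation.

The polynomial in Lemma 5 follows the idea of combining exact zeros with Chebyshev decay (Kahn et al., 1996). A logarithmic factor like the one we remove by sampling was removed for set disjointness by Aaronson and Ambainis (2005).

Theorem 3 shows that expressiveness alone cannot give an exponent beyond order $\sqrt m$ at fixed $\varepsilon$. The exponent $m$ in Theorems 1 and 2 comes from the estimator.

## 6 Limitations

Our bounds are worst-case statements about the game-level predictions of one joint system. They do not contradict the savings that Dekoninck et al. measure on a few tasks.

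Theorem 1(b) needs a fixed prior and rare tasks, and it is vacuous when $V$ is as large as $N^m$. For tuned priors we prove only the smaller exponent of Theorem 4. The feature bounds do not cover features constructed after seeing the data. Finally, the system in Theorem 3 is not designed for computational efficiency.

## 7 Conclusion

Polyrating's optimality guarantee extends to overlapping tasks only at exponential cost. A fixed Gaussian prior must use every feature and, at bounded variance, exponentially many votes per task. A different fitting rule removes the exponential cost in votes. At fixed small $\varepsilon$, it reduces the number of features to $N^{\Theta(\sqrt m)}$, which no fixed linear formula can improve.

## A Proofs

In a two-model arena, the *true gap* in a cell is the number $\gamma$ such that model 1 has expected outcome $\sigma(\gamma)$. Predicting $u$ in place of $\gamma$ costs

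$$d(\gamma,u)=\ell(u,\sigma(\gamma))-\ell(\gamma,\sigma(\gamma)).$$

This function is convex in $u$. Its second derivative $\sigma'(u)$ is at most $1/4$, and is at least $1/10$ on $[-2,2]$. Hence, for $|\gamma|\le1$,

$$\tfrac1{20}\min\{|u-\gamma|,|u-\gamma|^2\}\le d(\gamma,u)\le\tfrac18(u-\gamma)^2.\tag{3}$$

If the true gap equals $\gamma$ throughout $X_t$, the excess loss of $f$ on $t$ is $\mathbb E[d(\gamma,f(x))\mid x\in X_t]$.

### A.1 Cost of Gaussian MAP Estimation

We prove Theorem 1 through two lemmas. Both assume that the system (1) is $(n,\varepsilon)$-optimal with $\varepsilon\le1/100$. Let $H_t$ be the space of functions in $H$ that vanish outside $X_t$.

**Lemma 1 (Overwriting a Task).** *Let $f\in H$ with $\|f\|_\infty\le1$, let $t$ be a task, and let $\gamma\in\{0,1\}$. There is $g\in H$ such that*

1. *$g=f$ outside $X_t$;*
2. *$|\Omega(g,u)|\le n\|u\|_\infty$ for all $u\in H_t$;*
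3. *$d(\gamma,g(x))\le\varepsilon$ for all $x\in X_t$.*

*Proof.* Let $\mathcal K$ be the set of $g\in H$ that satisfy conditions 1 and 2. The linear map

$$g\mapsto\big(g|_{X\setminus X_t},\ \Omega(g,\cdot)|_{H_t}\big)\tag{4}$$

is injective. Indeed, an element of its kernel lies in $H_t$ and has $\Omega(g)=0$, so it is a constant that vanishes somewhere. Thus $\mathcal K$ is compact and convex.

Fix a distribution $\nu$ on $X_t$. For $M>n$, consider the following arena. With probability $n/M$, the cell is drawn from $\nu$ and the true gap is $\gamma$. Otherwise, the cell is uniform on $X\setminus X_t$ and the true gap is $f(x)$. The number $Z$ of games on $t$ has mean $n$.

We first show that $\hat f\to f$ in probability outside $X_t$ as $M\to\infty$. The MAP estimate exists with probability tending to one. Let $M_x$ and $\bar y_x$ be the number of games and their mean outcome in cell $x$. Comparing the objective (1) at $\hat f$ and at $f$ gives

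$$\sum_{x\notin X_t}\frac{M_x}M\Big[d(f(x),\hat f(x))-\big(\bar y_x-\sigma(f(x))\big)\big(\hat f(x)-f(x)\big)\Big]\le\frac{2Z+\Omega(f)/2}{M}.$$

In probability, the right side tends to zero, each $M_x/M$ has a positive limit, and $\bar y_x\to\sigma(f(x))$. The claim follows from (3).

We can therefore choose $\delta_M\to0$ and events $\mathcal E_M$ with $\Pr(\mathcal E_M)\to1$ on which the MAP estimate exists and $|\hat f-f|\le\delta_M$ outside $X_t$. Put $g_M=\mathbb E[\hat f\mid\mathcal E_M]\in H$.

Differentiating (1) in a direction $u\in H_t$ gives

$$\Omega(\hat f,u)=\sum_{s:\,x_s\in X_t}\big(y_s-\sigma(\hat f(x_s))\big)u(x_s).$$

The right side is at most $Z\|u\|_\infty$ in absolute value, so $|\Omega(g_M,u)|\le n\|u\|_\infty/\Pr(\mathcal E_M)$. Optimality, Jensen's inequality, and $d\ge0$ give

$$\sum_x\nu(x)\,d(\gamma,g_M(x))\le\varepsilon/\Pr(\mathcal E_M).$$

Since (4) is injective, the sequence $g_M$ is bounded. Any limit point $g$ lies in $\mathcal K$ and satisfies $\sum_x\nu(x)d(\gamma,g(x))\le\varepsilon$.

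This sum is continuous, convex in $g$, and linear in $\nu$. By the minimax theorem, one $g\in\mathcal K$ satisfies the inequality for all $\nu$. This is condition 3. ∎

Set $\eta=3\sqrt\varepsilon$, $\rho=4\sqrt\varepsilon$, and $\Lambda=nN$. We have

$$d(0,\pm\eta)=\log\cosh(\eta/2)\ge\eta^2/8-\eta^4/192>\varepsilon .$$

For $\gamma=0$, condition 3 therefore implies $|g|\le\eta$ on $X_t$. For $\gamma=1$, it implies $\frac12\le g\le\frac32$ on $X_t$, by (3).

**Lemma 2 (Near Decoupling).** *Fix an attribute $b$, and let $\mathbf 1_v$ be the indicator of $X_{(b,v)}$. Then $\mathbf 1_vf\in H$ for all $f\in H$ and $v\in[N]$. If $\|f\|_\infty\le1$, then*

$$(1-\rho)\sum_v\Omega(\mathbf 1_vf)\le\Omega(f)+5\Lambda .$$

*Proof.* Let $f\in H$. For each $v$, apply Lemma 1 with $\gamma=0$ to $f/\|f\|_\infty$ and the task $(b,v)$. Multiply the result by $\|f\|_\infty$ and call it $g_v$. If $f=0$, take $g_v=0$. Define $f'=\sum_v\mathbf 1_vg_v$. Then

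$$\|f'\|_\infty\le\eta\|f\|_\infty,\qquad f-f'=\sum_v(f-g_v)\in\bigoplus_vH_{(b,v)} .$$

In particular $f'\in H$, so we can iterate: $f_0=f$ and $f_{j+1}=f_j'$. Since $f_j\to0$ and subspaces of $\mathbb R^X$ are closed, $f\in\bigoplus_vH_{(b,v)}$. This proves the first claim.

Define symmetric bilinear forms on $H$ by

$$B(f,u)=\sum_v\Omega(\mathbf 1_vf,\mathbf 1_vu),\qquad\Gamma=B-\Omega .$$

The form $B$ is positive semidefinite. Since $g_v=f-\mathbf 1_vf+\mathbf 1_vf'$,

$$\sum_v\Omega(g_v,\mathbf 1_vu)=B(f',u)-\Gamma(f,u).$$

Now let $\|f\|_\infty\le1$, so that $\|f_j\|_\infty\le\eta^j$. Condition 2 of Lemma 1 gives

$$|B(f_{j+1},u)-\Gamma(f_j,u)|\le\Lambda\eta^j\|u\|_\infty\qquad(u\in H,\ j\ge0).\tag{5}$$

Put $a_j=B(f_j,f_j)$. For $j\ge1$, we use (5) twice, the symmetry of $\Gamma$, and Cauchy–Schwarz for $B$:

$$
\begin{aligned}
a_j&\le\Gamma(f_{j-1},f_j)+\Lambda\eta^{2j-1}\\
&\le B(f_{j+1},f_{j-1})+2\Lambda\eta^{2j-1}\\
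&\le\sqrt{a_{j-1}a_{j+1}}+2\Lambda\eta^{2j-1}.
\end{aligned}
$$

Let $\beta_j=a_j/\rho^{2j}$. Since $H$ is finite-dimensional, $a_j=O(\eta^{2j})$, and so $\beta_j\to0$. Dividing by $\rho^{2j}$ and applying the AM–GM inequality gives

$$(\beta_j-\beta_{j-1})-(\beta_{j+1}-\beta_j)\le\frac{4\Lambda}\eta\Big(\frac9{16}\Big)^j .$$

Summing over $j\ge1$ yields $\beta_1-\beta_0\le36\Lambda/(7\eta)$. A final use of (5) gives

$$\Gamma(f,f)\le\sqrt{a_0a_1}+\Lambda\le\frac\rho2(\beta_0+\beta_1)+\Lambda\le\rho B(f,f)+\frac{31}7\Lambda .$$

Substituting $\Gamma=B-\Omega$ proves the lemma. ∎

*Proof of Theorem 1.* **(a)** Apply Lemma 1 with $f=0$ and $\gamma=1$ to each task $(1,v)$. We obtain $h_v\in H_{(1,v)}$ with $\frac12\le h_v\le\frac32$ on $X_{(1,v)}$. By Lemma 2, $H$ is closed under multiplication by task indicators. Multiplying the $h_v$ by these indicators shows that $H$ contains the indicator $\mathbf e_x$ of every cell.

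**(b)** Condition 2 with $u=h_v$ gives $\Omega(h_v)\le3n/2$. Let $\xi_{b,v}$ be independent uniform signs, and define

$$F_1=\tfrac23\sum_v\xi_{1,v}h_v,\qquad F_b(x)=\xi_{b,x_b}F_{b-1}(x)\quad(2\le b\le m).$$

Then $\frac13\le|F_b|\le1$ everywhere, and $\mathbb E\,\Omega(F_1)\le\Lambda$. Averaging over the signs of attribute $b$ turns $\Omega(F_b)$ into $\sum_v\Omega(\mathbf 1_vF_{b-1})$. Lemma 2 therefore gives

$$\mathbb E\,\Omega(F_b)\le\frac{\mathbb E\,\Omega(F_{b-1})+5\Lambda}{1-\rho},\qquad\text{and hence}\qquad\mathbb E\,\Omega(F_m)\le\frac{5mnN}{(1-\rho)^{m-1}}.$$

On the other hand, $\mathbb E[F_m(x)F_m(x')]=0$ for $x\ne x'$. Applying (2) with $\Psi=\mathbf e_x-\mathbf e_{x'}$ gives $\Omega(\mathbf e_x)\ge1/V$. Thus

$$\mathbb E\,\Omega(F_m)=\sum_x\mathbb E[F_m(x)^2]\,\Omega(\mathbf e_x)\ge\frac{N^m}{9V}.$$

Comparing the two bounds proves (b).

**(c)** The objective separates over cells. Consider a cell with true gap $\gamma$ and $j\ge1$ games of mean outcome $\bar y$. Its estimate $\hat u$ solves $j(\sigma(\hat u)-\bar y)+\hat u=0$, so $|\hat u|\le j$.

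If $|\bar y-\sigma(\gamma)|\le1/10$, then $\hat u$ lies between $0$ and $\sigma^{-1}(\bar y)\in[-2,2]$, and therefore

$$|\hat u-\gamma|\le10\big(|\bar y-\sigma(\gamma)|+2/j\big).$$

The opposite event has probability at most $2e^{-j/50}$ by Hoeffding's inequality. By (3), $\mathbb E[d(\gamma,\hat u)\mid j]\le C/(j+1)$, and this also holds for $j=0$.

For $j\sim\mathrm{Bin}(M,P(x))$ we have $\mathbb E[1/(j+1)]\le1/(MP(x))$. The true gaps have loss at most $L_t^*$. Hence the expected excess loss is at most

$$\sum_{x\in X_t:\,P(x)>0}\frac{P(x)}{P(X_t)}\cdot\frac C{MP(x)}\le\frac{CN^{m-1}}{MP(X_t)}.\qquad∎$$

### A.2 Failure on a Common Task

*Proof of Theorem 2.* By the entropy bound on binomial sums, a Hamming ball of radius $m/4$ in $X$ has at most $(1.76(N-1)^{1/4})^m\le N^{5m/6}$ points. Greedy selection thus gives at least $N^{m/6}>\dim H$ cells at pairwise distance at least $m/4$.

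Among these cells, choose a minimal set $S$ whose evaluation functionals on $H$ are linearly dependent. By minimality, there are a positive probability vector $P$ on $S$ and signs $s(x)$ such that

$$H|_S=\Big\{f:\sum_{x\in S}P(x)s(x)f(x)=0\Big\}.$$

Since $H$ contains the constants, each sign has mass $1/2$. Two independent draws from $P$ therefore have expected distance at least $m/8$. For some attribute, they agree with probability at most $7/8$. The most likely task $t$ of that attribute has probability $q$ with

$$1/N\le q\le\sqrt{7/8}<15/16 .$$

Draw cells from $P$. Let the true gap be $0$ on $X_t$ and $s(x)$ on the rest of $S$. Choose $u,u'>0$ such that

$$qu=(1-q)u',\qquad\sigma(u)+\sigma(u')=\sigma(1)+\tfrac12 .$$

Define $f_\infty=-us$ on $S\cap X_t$ and $f_\infty=u's$ on $S\setminus X_t$. The first equation says that $f_\infty\in H|_S$. The second says that the true win probability minus the predicted one equals $(\sigma(u)-\frac12)s(x)$ in every cell. The gradient of the population loss at $f_\infty$ is therefore normal to $H|_S$. By strict convexity, $f_\infty$ is its unique minimizer on $H|_S$.

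Compare (1) at $\hat f$ and at a fixed extension of $f_\infty$ in $H$. The mean empirical loss of $\hat f$ exceeds that of $f_\infty$ by at most $O(1/M)$. The mean empirical loss is convex and converges to the population loss uniformly on compact sets. Hence $\hat f|_S\to f_\infty$ in probability.

Since $\sigma$ is $\frac14$-Lipschitz, $u+u'\ge4(\sigma(1)-\frac12)>0.92$. Thus $u=(1-q)(u+u')>0.057$. By Fatou's lemma and (3), the lower limit of the expected excess loss on $t$ is at least $d(0,u)>10^{-4}$. ∎

### A.3 Lower Bounds for Linear Formulas and Tuned Priors

We use the following theorem of Buhrman et al. (1999). For $2^{-p}\le\delta\le1/3$, every real polynomial within $\delta$ of the OR function on $\{0,1\}^p$ has degree at least an absolute constant times $\sqrt{p\log(1/\delta)}$.

**Lemma 3 (Hard Arenas).** *Let $m,N$ be even and $2^{-m}\le\varepsilon\le10^{-4}$. There are an integer $r\ge c_1\sqrt{m\log(1/\varepsilon)}$, with $c_1>0$ absolute, and a random $\Psi\in\mathbb R^X$ with $\sum_x\Psi(x)=0$ such that:*

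1. *For every $\phi\in\mathbb R^X$, we have $\mathbb E\langle\Psi,\phi\rangle^2\le N^{-r}\cdot N^{-m}\sum_x\phi(x)^2$.*
2. *For every value of $\Psi$ and every distribution $\zeta\ge\frac12N^{-m}$ on $X$, there is a two-model arena with $\min_tP(X_t)\ge\varepsilon/(3T)$ in which every $f$ with excess loss at most $\varepsilon$ on all tasks satisfies*
$$\langle\Psi,f\rangle\ge\sqrt\varepsilon,\qquad\sum_x\zeta(x)|f(x)|\le41m .$$

*Proof.* Let $p=m/2$, and let $r\ge1$ be the least degree of a polynomial within $11\sqrt\varepsilon$ of OR on $\{0,1\}^p$. The cited theorem gives the bound on $r$. By linear programming duality, there is $\psi:\{0,1\}^p\to\mathbb R$, orthogonal to all polynomials of degree less than $r$, with

$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)\,\mathrm{OR}(z)>11\sqrt\varepsilon .$$

Split the attributes into $p$ pairs. Independently in each pair, choose one attribute and half of its values uniformly at random. Let $\mathcal A$ be the resulting set of tasks. Let $z_i(x)$ indicate whether $x$ lies in a chosen task of pair $i$. Then $x$ lies in exactly $|z(x)|=\sum_iz_i(x)$ tasks of $\mathcal A$, and each $z$ has $N^m2^{-p}$ preimages. Put

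$$\Psi(x)=2^pN^{-m}\psi(z(x)),\qquad f^*(x)=\mathrm{OR}(z(x)).$$

Thus $\sum\Psi=0$, $\sum|\Psi|=1$, and $\langle\Psi,f^*\rangle>11\sqrt\varepsilon$.

*Part 1.* Work in $L^2$ of the uniform distribution on $X$, with inner product $(\cdot,\cdot)$. Let $\chi_i(x)=(-1)^{z_i(x)}$ and $\chi_S=\prod_{i\in S}\chi_i$. Fourier expansion of $\psi$ gives

$$\langle\Psi,\phi\rangle=\sum_{|S|\ge r}\hat\psi_S\,(\chi_S,\phi),\qquad|\hat\psi_S|\le1 .$$

The random functions $\chi_i$ are independent and symmetric in sign, so cross terms vanish in the second moment.

By symmetry, the second-moment operator of $\chi_i$ is $\Pi_i/(2N-2)$. Here $\Pi_i$ projects functions of pair $i$ onto the $(2N-2)$-dimensional space of sums of mean-zero functions of a single attribute. Let $\Pi_S$ apply $\Pi_i$ for $i\in S$ and average over all other pairs. These projections are mutually orthogonal, and $2N-2\ge N$. Hence

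$$\mathbb E\langle\Psi,\phi\rangle^2\le\sum_{|S|\ge r}(2N-2)^{-|S|}\|\Pi_S\phi\|_2^2\le N^{-r}\|\phi\|_2^2 .$$

*Part 2.* Let the true gap be $f^*$, and draw cells with probability proportional to

$$W(x)=\frac\varepsilon m\zeta(x)+|\Psi(x)|\cdot\begin{cases}1&z(x)=0,\\ \varepsilon/|z(x)|&z(x)\ne0.\end{cases}$$

Since $\sum W\le1+\varepsilon$, every task has probability at least $\varepsilon/(3T)$. Also $\sum W|z|\le2\varepsilon$. Write $d_x=d(f^*(x),f(x))$.

On each task of $\mathcal A$, the true gap is constantly $1$. Summing the guarantees of these tasks gives

$$\varepsilon\sum_{z(x)\ne0}|\Psi(x)|d_x\le\sum_xW(x)|z(x)|d_x\le\varepsilon\sum_xW(x)|z(x)|\le2\varepsilon^2 .$$

The tasks of the first attribute partition $X$, and $L_t^*\le L_t(0)$ on each of them. Summing their guarantees gives

$$\sum_xW(x)d_x\le\sum_xW(x)\,d(f^*(x),0)+\varepsilon\sum_xW(x)\le\frac{2\varepsilon}8+\varepsilon(1+\varepsilon)\le2\varepsilon .$$

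Together, these bounds imply $\sum|\Psi(x)|d_x\le4\varepsilon$ and $\sum\zeta(x)d_x\le2m$. By (3), $|f(x)-f^*(x)|\le\sqrt{20d_x}+20d_x$. Thus

$$|\langle\Psi,f-f^*\rangle|\le\sqrt{80\varepsilon}+80\varepsilon<10\sqrt\varepsilon,$$

which proves $\langle\Psi,f\rangle\ge\sqrt\varepsilon$. Inequality (3) also gives $|f(x)|\le2+20d_x$, so $\sum\zeta|f|\le2+40m\le41m$. ∎

We apply the lemma to $\bar f=\mathbb E\hat f$. By convexity, the excess loss of $\bar f$ is at most the expected excess loss of $\hat f$.

*Proof of the lower bound in Theorem 3.* Let $D=\dim H$. Lemma 3 rules out $D=0$. Choose cells $x_1,\dots,x_D$ that maximize the absolute determinant of a basis of $H$ evaluated at those cells. By Cramer's rule, there are $\phi_1,\dots,\phi_D\in H$ with $\|\phi_j\|_\infty\le1$ such that $f=\sum_jf(x_j)\phi_j$ for every $f\in H$.

By part 1 of Lemma 3, some value of $\Psi$ has $\sum_j\langle\Psi,\phi_j\rangle^2\le DN^{-r}$. Let $\zeta$ be the equal mixture of the uniform distributions on $X$ and on $\{x_1,\dots,x_D\}$. In the arena of part 2, take $M\ge3Tn/\varepsilon$. Then $\bar f\in H$ has excess loss at most $\varepsilon$ on all tasks, and

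$$\sqrt\varepsilon\le\langle\Psi,\bar f\rangle\le\sqrt{DN^{-r}}\sum_j|\bar f(x_j)|\le82\,m\,D^{3/2}N^{-r/2}.$$

Hence $D^3\ge\varepsilon N^r/(82m)^2$.

The assumption $e^{-cm}\le\varepsilon\le10^{-4}$ gives $m\ge9/c$ and $\log(1/\varepsilon)\le\sqrt c\sqrt{m\log(1/\varepsilon)}$. For small enough $c$, it follows that $(82m)^2/\varepsilon\le N^{r/2}$. Thus $D\ge N^{r/6}$. ∎

*Proof of Theorem 4.* Fix a cell $x_0$. Apply part 1 of Lemma 3 to $\phi_j-\phi_j(x_0)$ for every feature $\phi_j$ of every prior in the list. For some value of $\Psi$, the sum of $\langle\Psi,\phi_j\rangle^2$ over all these features is at most $KVN^{-r}$.

Comparison with $f=0$ in (1) shows that every MAP estimate has $\Omega(\hat f)\le2M$ under its own prior. By (2), every possible output satisfies $\langle\Psi,\hat f\rangle^2\le2MKVN^{-r}$, and so does $\bar f$.

Part 2 with uniform $\zeta$ gives $\langle\Psi,\bar f\rangle^2\ge\varepsilon$. Therefore $MKV\ge\varepsilon N^r/2\ge N^{r/2}$. ∎

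### A.4 A Matching Linear Formula

A *decision list* orders all tasks, assigns each task a value in $[0,1]$, and maps a cell to the value of the first task that contains it. We first learn a mixture of decision lists and then approximate it in a fixed linear space.

**Lemma 4 (Sleeping Experts).** *For $\varepsilon\le1/2$, there is an $(n,\varepsilon/2)$-optimal system with $n=O((\log T+k\log(1/\varepsilon))/\varepsilon)$ for which each output $\hat R_i$ is a convex combination of decision lists.*

*Proof.* Let $G\subset[0,1]^k$ be the grid of mesh $1/\lceil4/\varepsilon\rceil$. Since $\ell$ is 1-Lipschitz in its first argument, each task has a constant rating in $G$ with excess loss at most $\varepsilon/4$.

Give each pair $(t,\theta)$ with $\theta\in G$ an initial weight of $1$. Before game $s$, let $R^s(x)$ be the weighted mean of $\theta$ over the pairs with $x\in X_t$. Write $\ell_s$ for the loss on game $s$. After the game, multiply the weight of each pair with $x_s\in X_t$ by

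$$\exp\big((\ell_s(R^s)-\ell_s(\theta))/e\big).$$

For $|u|\le1$ we have $\ell''\ge(\ell')^2/e$, so $\exp(-\ell(u,y)/e)$ is concave in $u$. By Jensen's inequality, the total weight never increases. Every final weight is therefore at most $T|G|$, which means

$$\sum_{s:\,x_s\in X_t}\big(\ell_s(R^s)-\ell_s(\theta)\big)\le e\log(T|G|).$$

Output $\hat R=\frac1M\sum_sR^s$. Since $R^s$ is independent of game $s$, taking expectations and using convexity gives

$$\mathbb EL_t(\hat R)\le L_t^*+\frac\varepsilon4+\frac{e\log(T|G|)}{MP(X_t)}.$$

Take $n=4e\log(T|G|)/\varepsilon$.

Finally, each $R^s$ has the form

$$R^s(x)=\frac{\sum_{t:\,x\in X_t}w_t\theta_t}{\sum_{t:\,x\in X_t}w_t},\qquad w_t>0,\quad\theta_t\in[0,1]^k .$$

Order the tasks by independent exponential variables with rates $w_t$. Then $R^s(x)$ is the expectation of $\theta_t$ for the first task $t$ containing $x$. Each coordinate is thus a mixture of decision lists. ∎

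**Lemma 5 (A Common Space for Decision Lists).** *Let $e^{-m}\le\delta\le1/e$. There is a space $H$, spanned by $N^{O(\sqrt{m\log(1/\delta)})}$ indicators of intersections of tasks, such that every decision list is within $2\delta$ of $H$ in the supremum norm.*

*Proof.* Let $L=\lceil\log(1/\delta)\rceil\le m$ and $\kappa=\lceil4\sqrt{m/L}\rceil$. With $\mathsf T_\kappa$ the Chebyshev polynomial of degree $\kappa$, define the polynomials

$$h(z)=\frac{1-\mathsf T_\kappa(1-2z)}{2\kappa^2z},\qquad Q(z)=h(z)^{L+2}\prod_{i=1}^L\Big(1-\frac{mz}i\Big).$$

We have $h(0)=1$ and $0\le h(j/m)\le L/(16j)$ for $1\le j\le m$. Hence $Q(0)=1$, and $Q(j/m)=0$ for $1\le j\le L$. For $L<j\le m$,

$$|Q(j/m)|\le\binom{j-1}L\Big(\frac L{16j}\Big)^{L+2}\le\Big(\frac e{16}\Big)^L\Big(\frac L{16j}\Big)^2 .$$

Consequently,

$$\sum_{j=1}^m|Q(j/m)|\le\Big(\frac e{16}\Big)^L\frac L{256}\le e^{-L}\le\delta.\tag{6}$$

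The degree of $Q$ is $r=\Theta(\sqrt{mL})$. The Chebyshev recurrence shows that the absolute coefficients of $\mathsf T_\kappa(1-2z)$ sum to at most $7^\kappa$. Moreover,

$$\prod_{i=1}^L\Big(1+\frac mi\Big)=\binom{m+L}L=\sum_i\binom mi\binom Li\le e^{2\sqrt{mL}} .$$

The sum $A$ of the absolute coefficients of $Q$ is therefore $e^{O(r)}$.

Draw $J$ independent uniform tuples $(b_1,\dots,b_r)\in[m]^r$. We require that, for every $U\subseteq[m]$ and $i\le r$, the fraction of tuples with $b_1,\dots,b_i\in U$ is within $\delta/(mA)$ of $(|U|/m)^i$. By Hoeffding's inequality and a union bound, such a family exists with

$$J=O\big(m^2A^2\delta^{-2}(m+\log r)\big)=e^{O(r)}.$$

Fix one. Let $H$ be spanned by the indicators that fix the values of attributes $b,b_1,\dots,b_r$, for every $b\in[m]$ and every tuple in the family. There are at most $mJN^{r+1}=N^{O(r)}$ of them.

Consider a decision list with values $\theta_t$. Let $U_b(x)$ be the set of attributes $b'$ such that $(b',x_{b'})$ precedes $(b,x_b)$. As $b$ ranges over $[m]$, the sizes $|U_b(x)|$ take each value $0,\dots,m-1$ once. By (6), the decision list is within $\delta$ of

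$$\sum_{b=1}^m\theta_{(b,x_b)}\,Q\big(|U_b(x)|/m\big).$$

Replace each power $(|U_b(x)|/m)^i$ by the corresponding fraction of tuples. This changes the sum by at most $\delta$. The result is a linear combination of the functions

$$x\mapsto\theta_{(b,x_b)}\,\mathbf 1[b_1,\dots,b_i\in U_b(x)].$$

Each depends only on attributes $b,b_1,\dots,b_i$, and so lies in $H$. ∎

*Proof of the upper bound in Theorem 3.* Take $H$ from Lemma 5 with $\delta=\varepsilon/8$, which is at least $e^{-m}$ when $c$ is small. Run the system of Lemma 4, and replace each $\hat R_i$ by a closest element of $H$ in the supremum norm. The distance to $H$ is convex, so each rating moves by at most $\varepsilon/4$. Each rating gap, and hence each loss, moves by at most $\varepsilon/2$. The resulting system is $(n,\varepsilon)$-optimal. ∎
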